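\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1.} \emph{#2}\ }

\title[Optimal loss of derivatives for coupled Schr\"odinger equations]{Many Schr\"odinger equations, few boundary controls: The optimal loss of derivatives for almost all dispersions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ linear Schr\"odinger equations on an interval, coupled at one end by Kirchhoff conditions. At the other end, $m$ scalar $L^2$ Dirichlet controls act through a constant complex matrix. For two equations with a suitable dispersion ratio, Bhandari, Capistrano-Filho, Majumdar and Tanaka proved that one control steers all data of regularity $H^{-1}$ to zero. We determine what remains of this result when $N\ge 2m+2$. For each fixed matrix and almost all dispersion coefficients, some data with $1/(4m-1)$ additional derivatives cannot be steered to zero, even asymptotically by an integrable control. For an explicit matrix and almost all coefficients, any larger amount of regularity suffices, in any time. Thus the optimal loss for one control and $N\ge4$ equations is one third of a derivative, whereas a control acting on a single component loses a full derivative. If the matrix may depend on the coefficients, the loss is still at least $1/(4m+2)$ for almost all of them.
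\end{abstract}

\maketitle

\section{Introduction}

Linearizing the model of second harmonic generation at zero gives two Schr\"odinger equations with different dispersions. Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT} joined these equations by a Kirchhoff condition and showed that one boundary control steers both, with no loss of regularity. We ask how far this can be pushed when the number of equations grows and the number of controls does not.

\subsection{Problem setting}
Let $\Omega=(0,1)$, $Q_T=(0,T)\times\Omega$ and $N\ge2$. Fix constants $a_1,\dots,a_N,\alpha\ge0$. Given dispersion coefficients $\nu\in(0,\infty)^N$ and a matrix $B\in\C^{N\times m}$, consider
\begin{equation}\label{sys}
\begin{cases}
iu_{j,t}+\nu_ju_{j,xx}-a_ju_j=0 &\text{in }Q_T,\quad 1\le j\le N,\\
u_1(t,1)=\dots=u_N(t,1) &\text{in }(0,T),\\
\sum_j\nu_ju_{j,x}(t,1)+\alpha u_1(t,1)=0 &\text{in }(0,T),\\
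u(t,0)=Bh(t) &\text{in }(0,T),\\
u(0,\cdot)=u^0 &\text{in }\Omega,
\end{cases}
\end{equation}
where $u=(u_1,\dots,u_N)$ and $h\in L^2(0,T;\C^m)$.

Let $\cA\varphi=(-\nu_j\varphi_j''+a_j\varphi_j)_j$, with the boundary conditions of \eqref{sys} for $h=0$. This is a positive self-adjoint operator on $[L^2(\Omega)]^N$ with compact resolvent and form domain
\[
\cH=\{\varphi\in[H^1(\Omega)]^N\mid \varphi(0)=0,\ \varphi_1(1)=\dots=\varphi_N(1)\}.
\]
Write $\cH^s$ for the Hilbert scale with norms $\|\cA^{s/2}\cdot\|_{L^2}$. Thus $\cH^1=\cH$, $\cH^0=[L^2(\Omega)]^N$ and $\cH^{-1}=\cH'$. System \eqref{sys} is well posed in $\cH'$ (Appendix \ref{appA}).

In this notation, \cite[Theorem 1.1]{BCMT} concerns $N=2$, $B=(0,1)^{\mathsf T}$ and $\nu_1>3\nu_2$. It says that every $u^0\in\cH'$ can be steered to zero in any time. That paper also treats rapid stabilization. The corresponding questions for larger systems are the following.

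\medskip
\noindent\textbf{Problem $\mathcal A$:} For which $s\ge0$ can $B$ be chosen so that every $u^0\in\cH^{-1+s}$ can be steered to zero?

\medskip
\noindent\textbf{Problem $\mathcal B$:} Does less regularity suffice if the solution is only required to decay as $t\to\infty$?

\medskip
For given $B$ and $\nu$, we call the infimum of the exponents $s$ in Problem $\mathcal A$ the \emph{loss of derivatives}.

\subsection{Literature review}

\subsubsection{Control of coupled systems and networks}
Parabolic systems with Kirchhoff coupling were studied in \cite{BBH}. After rescaling, \eqref{sys} is an equation on a star graph with edge lengths $\nu_j^{-1/2}$ and a weighted vertex condition. Leugering and Zuazua \cite{LZ} and D\'ager and Zuazua \cite{DZ} showed that networks can be controlled from one end in weighted spaces determined by Diophantine properties of the lengths. Avdonin and Moran \cite{AM} obtained related results for simultaneous control. On stars with lengths of Roth type, the lower bounds for eigenfunctions of frequency $k$ on a given edge are of order $k^{-1-\varepsilon}$; see \cite{DZ,Duca}. This corresponds to $s>1$ in Problem $\mathcal A$.

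Ammari, Duca, Joly and Le Balc'h \cite{ADJL} proved that, for almost all stars, internal exact controllability of the Schr\"odinger equation requires control on all edges but one. They also found exceptional lengths for which fewer edges suffice. These results decide whether exact controllability holds. Our question is how small the loss can be made when it fails.

\subsubsection{Eigenfunctions of star graphs}
We use the description of the spectrum by a linear flow on a torus, due to Barra and Gaspard \cite{BG}. Eigenfunctions concentrating on two edges were constructed in \cite{BKW}, and averaging of the secular function over the lengths appears in \cite{KMW}. Here we need the exact rate at which the vector of boundary fluxes of an eigenfunction can approach a prescribed subspace.

\subsection{Main results and further comments}
``Almost every'' refers to Lebesgue measure. The first result is the lower bound.

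\begin{theorem}\label{th1}
Let $m\ge1$, $N\ge2m+2$ and $B\in\C^{N\times m}$. For almost every $\nu$ there is
\[
u^0\in\cH^{-1+\frac1{4m-1}}
\]
such that no control $h\in L^1(0,\infty;\C^m)\cap L^2_{\rm loc}([0,\infty);\C^m)$ makes $u(t)$ tend weakly to zero in $\cH'$ as $t\to\infty$. In particular, $u^0$ cannot be steered to zero in finite time.
\end{theorem}

The exponent is optimal. Put $x_j=e^j$; if $m=1$ one may take $x_j=j$ instead. Define linear forms
\[
L_ry=\sum_{j<N}x_j^r\,y_j\quad(1\le r<2m),\qquad L_{2m}y=y_N,
\]
and define $B_*\in\C^{N\times m}$ by $B_*^{\mathsf T}y=(L_{2r-1}y+iL_{2r}y)_{1\le r\le m}$.

\begin{theorem}\label{th2}
Let $m\ge1$, $N\ge2m+2$ and $B=B_*$. For almost every $\nu$, the following hold for all $s>1/(4m-1)$.
\begin{itemize}
\item[(i)] For every $T>0$ and $u^0,u^T\in\cH^{-1+s}$, there is a control with $u(T)=u^T$ and
\[
\|h\|_{L^2(0,T)}\le C\big(\|u^0\|_{\cH^{-1+s}}+\|u^T\|_{\cH^{-1+s}}\big).
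\]
\item[(ii)] For every $\omega>0$, there is a stationary linear feedback, possibly unbounded, for which
\[
\|u(t)\|_{\cH'}\le Ce^{-2\omega t}\|u^0\|_{\cH^{-1+s}},\qquad t\ge0.
\]
\end{itemize}
The constants are independent of $u^0$ and $u^T$.
\end{theorem}

The null set in Theorem \ref{th1} depends on $B$. The next result covers matrices chosen with knowledge of $\nu$.

\begin{theorem}\label{th3}
Let $N\ge3$. For almost every $\nu$, the following hold simultaneously for all $m\ge1$ and all $B\in\C^{N\times m}$.
\begin{itemize}
\item[(i)] If $N\ge2m+2$ and $s<1/(4m+2)$, then $\cH^{-1+s}$ contains a datum with the property stated in Theorem \ref{th1}.
\item[(ii)] If two rows of $B$ vanish, the same is true for every $s<1$.
\end{itemize}
\end{theorem}

\begin{remark}
Some comments on these statements are in order.
\begin{itemize}
\item For every $N\ge4$ and almost every $\nu$, the single control
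\[
u_j(t,0)=j\,h(t)\quad(j<N),\qquad u_N(t,0)=i\,h(t)
\]
steers all of $\cH^r$ to zero if and only if $r>-2/3$. No other fixed vector $B$ does better on a set of positive measure.
\item Controls attached to individual components, as in \cite{BCMT}, lose at least one derivative for almost every $\nu$, even if there are $N-2$ of them.
\item For real matrices with $2\le m\le N-2$, the same proofs give the threshold $1/(2m-1)$. One takes $\rho=m$ instead of $\rho=2m$ below.
\item ``Almost every'' cannot be replaced by ``every'' in the lower bounds; see Proposition \ref{exc}.
\end{itemize}
\end{remark}

Let us explain the exponent informally. The eigenfunctions are real, so $m$ complex controls observe $2m$ real quantities. If these behaved independently, they would all be smaller than $\delta$ for a proportion $\delta^{2m}$ of the modes, suggesting a loss $1/(2m)$. The matrix $B_*$ does better because one of its quantities is the flux of a single component. A poorly observed mode must then be small at the junction. This forces $2m+1$ components to be within $\delta$ of a Dirichlet resonance, which has probability $\delta^{2m}$. In addition, $2m-1$ ratios between the detunings are prescribed to accuracy $\delta$. The proportion drops to $\delta^{4m-1}$.

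\subsection{Structure of the article}
Section \ref{sec2} reduces the problem to eigenfunctions and proves Theorem \ref{th2}. Section \ref{sec3} proves Theorems \ref{th1} and \ref{th3}. Section \ref{sec4} discusses exceptional coefficients and open problems. The appendices contain well-posedness and a lemma on the spectral gap.

\section{Boundary controllability}\label{sec2}

Put $\ell_j=\nu_j^{-1/2}$. Null sets in $\ell$ and in $\nu$ correspond to each other. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters and matrices, and are uniform for $\ell$ in a compact subset of $(0,\infty)^N$.

\subsection{Reduction to eigenfunctions}
Let $(\varphi^n)$ be a real orthonormal eigenbasis of $\cA$, with nondecreasing eigenvalues $\lambda_n=k_n^2$, $k_n>0$. Set
\[
y^n=k_n^{-1}\big(\nu_j(\varphi_j^n)'(0)\big)_j\in\R^N,\qquad b_n=B^{\mathsf T}y^n\in\C^m.
\]
The coefficients of a solution $u=\sum c_n\varphi^n$ are
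\begin{equation}\label{coef}
c_n(t)=e^{-i\lambda_nt}\Big(c_n(0)+ik_n\,b_n\cdot\int_0^te^{i\lambda_nt'}h(t')\,dt'\Big),
\end{equation}
where the dot product is bilinear.

Let $\Sigma_j=\{\nu_j\pi^2q^2+a_j\mid q\in\Z,\ q\ge1\}$ be the Dirichlet spectrum of the $j$th equation. List the points of all the $\Sigma_j$, with repetitions, as $\mu_1\le\mu_2\le\cdots$. Since $[H_0^1(\Omega)]^N$ has codimension one in $\cH$, the min--max principle gives
\begin{equation}\label{inter}
\lambda_n\le\mu_n\le\lambda_{n+1}.
\end{equation}
Hence an interval of length $r$ contains $O(1+\sqrt r)$ eigenvalues.

\begin{lemma}\label{moment}
Let $s\ge0$.
\begin{itemize}
\item[(i)] If $\inf_nk_n^s|b_n|=0$, then $\cH^{-1+s}$ contains a datum with the property stated in Theorem \ref{th1}.
\item[(ii)] If $\inf_nk_n^s|b_n|>0$ and $\inf_n(\lambda_{n+1}-\lambda_n)>0$, then the conclusion of Theorem \ref{th2}(i) holds.
\end{itemize}
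\end{lemma}

\begin{proof}
(i) If $u(t)\to0$ weakly, then \eqref{coef} gives $|c_n(0)|\le k_n|b_n|\,\|h\|_{L^1}$ for all $n$. If some $b_n$ vanishes, take $u^0=\varphi^n$. Otherwise choose $n_1<n_2<\cdots$ with $k_{n_r}^s|b_{n_r}|\le4^{-r}$, and take $u^0=\sum_r2^{-r}k_{n_r}^{1-s}\varphi^{n_r}$. A control would satisfy $\|h\|_{L^1}\ge2^r$ for every $r$.

(ii) Beurling's theorem (see \cite{KL}) states that if a real sequence $(\lambda_n)$ is uniformly separated and has upper uniform density $D^+$, then $(e^{i\lambda_nt})$ is a Riesz sequence in $L^2(0,T)$ for $T>2\pi D^+$. Here $D^+=0$. So for every $T>0$ the map $h\mapsto(\int_0^Te^{i\lambda_nt}h\,dt)_n$ into square summable sequences has a bounded right inverse. Prescribe the moments
\[
-i\,\overline{b_n}\,\frac{e^{i\lambda_nT}c_n(T)-c_n(0)}{k_n|b_n|^2},
\]
where $c_n(T)$ are the coefficients of $u^T$. They are $O\big(k_n^{s-1}(|c_n(0)|+|c_n(T)|)\big)$, and \eqref{coef} gives the result.
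\end{proof}

For large $k$, put
\[
\kappa_j=\sqrt{k^2-a_j},\qquad \theta_j=\ell_j\kappa_j=k\ell_j+O(k^{-1}),\qquad z_j=\frac{\kappa_j}{k\ell_j}=\frac1{\ell_j}+O(k^{-2}).
\]
A normalized eigenfunction with eigenvalue $k^2$ and flux vector $y$ has components $(y_j/z_j)\sin(\theta_jx)$. In particular $|y|\asymp1$. If $w$ is the common value of its components at $x=1$, the Kirchhoff conditions read
\begin{equation}\label{rel}
y_j\sin\theta_j=z_jw\quad(1\le j\le N),\qquad \sum_jy_j\cos\theta_j+\frac{\alpha w}k=0.
\end{equation}
Choose $\epsilon_j\in\{\pm1\}$ with $\epsilon_j\cos\theta_j\ge0$. Since $1-|\cos\theta|\le|\sin\theta|$, we obtain
\begin{equation}\label{flux}
\Big|\sum_j\epsilon_jy_j\Big|\lesssim|w|.
\end{equation}
When no $\sin\theta_j$ vanishes, define
\[
Y_j(k)=\frac{z_j}{\sin\theta_j},\qquad F(k)=\sum_jz_j\cot\theta_j+\frac\alpha k.
\]
For such $k$, the number $k^2$ is an eigenvalue if and only if $F(k)=0$. It is then simple, and $y=wY(k)$. Thus, for any fixed matrix $R$,
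\begin{equation}\label{ratio}
|Ry|\asymp|RY(k)|/|Y(k)|.
\end{equation}

Finally, suppose that an eigenfunction of any frequency has $w=0$. Each nonzero component is then a Dirichlet eigenfunction, with nonzero derivative at $x=1$. By the Kirchhoff condition there are at least two such components, so the eigenvalue lies in two of the sets $\Sigma_j$. These sets are pairwise disjoint for $\nu$ outside countably many hyperplanes. Hence
\begin{equation}\label{wnz}
\text{for almost every $\ell$, every eigenfunction has $w\ne0$.}
\end{equation}
For these $\ell$, all eigenvalues are simple.

\subsection{Observability of the eigenfunctions}
Let $1\le\rho\le N-2$. Let $R_*$ be the real $\rho\times N$ matrix whose rows are the forms $\sum_{j<N}x_j^ry_j$, $1\le r<\rho$, and $y_N$. For a choice of signs $\epsilon$, let $\Lambda_\epsilon$ be the $\rho\times(N-1)$ matrix with rows
\[
(\epsilon_j)_{j<N},\quad(x_j)_{j<N},\quad\dots,\quad(x_j^{\rho-1})_{j<N}.
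\]

\begin{lemma}\label{minor}
Every $\rho\times\rho$ minor of every $\Lambda_\epsilon$ is nonzero.
\end{lemma}

\begin{proof}
This is clear for $\rho=1$. For $\rho=2$ it holds for any distinct positive $x_j$. Let $x_j=e^j$, select columns $j_1<\dots<j_\rho$, and expand along the first row. The minor is $\sum_i\pm P_i(e)$, where $P_i(X)=\det(X^{rj})$, with $1\le r<\rho$ and $j$ running over the selected columns other than $j_i$. By the rearrangement inequality,
\[
\deg P_i=\sum_{r<i}rj_r+\sum_{i\le r<\rho}rj_{r+1}.
\]
These degrees are strictly decreasing in $i$. So $\sum_i\pm P_i$ is a nonzero integer polynomial, and $e$ is not a root of it.
\end{proof}

\begin{proposition}\label{upper}
For almost every $\ell$ and every $s>1/(2\rho-1)$, we have $\inf_nk_n^s|R_*y^n|>0$.
\end{proposition}

\begin{proof}
It suffices to treat one $s$ and one compact cube $I\subset(0,\infty)^N$. Discard the null set in \eqref{wnz}. Then $y_N^n\ne0$ for every $n$, since otherwise $\varphi_N^n=0$ and $w=0$. So only large $n$ matter.

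Let $K$ be a large power of $2$ and $\delta=K^{-s}$. Call $\ell\in I$ \emph{bad} if $F$ has a zero $k_0\in[K,2K]$ with $|R_*Y(k_0)|\le\delta|Y(k_0)|$. We shall prove
\begin{equation}\label{bad}
|\{\ell\in I\mid\ell\text{ is bad}\}|\lesssim K\delta^{2\rho-1}.
\end{equation}
This is summable over $K$, so the Borel--Cantelli lemma and \eqref{ratio} will finish the proof.

\step{1}{At least $\rho+1$ components are nearly resonant.}
Let $\ell$ be bad, put $Y=Y(k_0)$, and choose $\tau\in2^{\Z}$ with $\tau\le1/|Y|<2\tau$. Since
\[
1\lesssim|Y_N|\le\delta|Y|\le\delta/\tau,
\]
we have $\tau\lesssim\delta$. Write $\widehat Y=(Y_1,\dots,Y_{N-1})$. By \eqref{flux}, $\sum_j\epsilon_jY_j=O(1)$. Therefore
\[
|\Lambda_\epsilon\widehat Y|\lesssim\delta/\tau,\qquad|\widehat Y|\asymp1/\tau.
\]
If at most $\rho$ coordinates of $\widehat Y$ had modulus at least $c/\tau$, Lemma \ref{minor} would give $|\widehat Y|\lesssim(\delta+c)/\tau$. This is impossible for a small fixed $c$ and large $K$. So there is $J\subset\{1,\dots,N-1\}$ with $|J|=\rho+1$ and $|Y_j|\ge c/\tau$ for $j\in J$.

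\step{2}{Stability in the frequency.}
Each $1/Y_j(k)$ has bounded derivative in $k$, and has modulus at least $\tau$ at $k_0$. Thus $Y(k)-Y(k_0)=O(\delta/\tau)$ when $|k-k_0|\le\delta\tau$. For all these $k$,
\begin{equation}\label{event}
|Y_j(k)|\ge\frac c{2\tau}\quad(j\in J),\qquad|\Lambda_\epsilon\widehat Y(k)|\le\frac{C\delta}\tau.
\end{equation}
Let $E(k,\tau,\epsilon,J)$ be the set of all $\ell\in I$ satisfying \eqref{event}. By Fubini's theorem, the left side of \eqref{bad} is at most
\begin{equation}\label{fub}
\sum_{\epsilon,J}\ \sum_{\tau\in2^{\Z},\,\tau\lesssim\delta}\frac1{\delta\tau}\int_{K-1}^{2K+1}|E(k,\tau,\epsilon,J)|\,dk.
\end{equation}

\step{3}{The measure at a fixed frequency.}
For fixed $k$, the quantity
\[
X_j=1/Y_j=(k/\kappa_j)\,\ell_j\sin(\kappa_j\ell_j)
\]
depends on $\ell_j$ alone. The set where $|\sin(\kappa_j\ell_j)|\le1/2$ consists of $O(k)$ intervals, and $|dX_j/d\ell_j|\gtrsim k$ on each. Consequently, for measurable sets $S$ in a small fixed neighborhood of zero,
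\begin{equation}\label{dens}
|\{\ell_j\mid X_j\in S\}|\lesssim|S|.
\end{equation}

Write $J=\{j_0\}\cup J'$ with $|J'|=\rho$, and freeze the $\ell_j$ with $j\notin J'$. By Lemma \ref{minor}, the second condition in \eqref{event} confines each $Y_j$, $j\in J'$, to an interval of length $O(\delta/\tau)$. By the first condition, $X_j$ then lies in a subset of $[-C\tau,C\tau]$ of measure $O(\delta\tau)$. We also have $|X_{j_0}|\lesssim\tau$. Hence \eqref{dens} gives
\[
|E(k,\tau,\epsilon,J)|\lesssim\tau(\delta\tau)^\rho.
\]
So \eqref{fub} is $O\big(K\delta^{\rho-1}\sum_{\tau\lesssim\delta}\tau^\rho\big)=O(K\delta^{2\rho-1})$, which proves \eqref{bad}.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Take $\rho=2m$. Since $y^n$ is real, $|b_n|=|R_*y^n|$. Part (i) follows from Proposition \ref{upper}, Lemma \ref{gap}(ii) and Lemma \ref{moment}(ii).

For (ii) we use, as in \cite{BCMT}, Urquiza's theorem \cite[Theorem 2.1]{Urq}. It applies to a unitary group with an admissible control operator for which exact controllability holds. For every $\omega>0$, it provides a Gramian feedback whose closed-loop semigroup has norm at most $Ce^{-2\omega t}$.

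In the variables $f_n=c_n/(k_n|b_n|)$, our system is
\[
\dot f_n=-i\lambda_nf_n+i\,\frac{b_n}{|b_n|}\cdot h.
\]
Since $(e^{i\lambda_nt})$ is a Riesz sequence, this system is admissible and exactly controllable in the space of square summable sequences. Urquiza's theorem applies, and (ii) follows from
\[
\|u\|_{\cH'}^2\lesssim\sum_n|f_n|^2\lesssim\|u\|_{\cH^{-1+s}}^2,
\]
where the constants may depend on $\nu$ and $s$. \qed

\section{Lower bounds for controllability and stabilization}\label{sec3}

Let $R$ be a real $\rho\times N$ matrix with $2\le\rho\le N-2$. In the application, $\rho=2m$ and the rows of $R$ are the real and imaginary parts of the columns of $B$. Then $|b_n|=|Ry^n|$. By Lemma \ref{moment}(i), Theorem \ref{th1} is a consequence of the following statement.

\begin{proposition}\label{lower}
Let $s_\rho=1/(2\rho-1)$. For every $\gamma>0$, the set
\[
G_\gamma=\{\ell\mid k_n^{s_\rho}|Ry^n|\ge\gamma\text{ for all }n\}
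\]
has measure zero.
\end{proposition}

Let $\Lambda$ be the $(\rho+1)\times N$ matrix obtained by adding the row $(1,\dots,1)$ to $R$. The proof has two cases, according to whether some $\rho+1$ columns of $\Lambda$ are dependent. We use two classical facts.
\begin{itemize}
\item[(F)] \emph{Khintchine's flatness theorem} (see \cite{KaLo}). There is $C_N$ with the following property. If $\mathcal C=-\mathcal C\subset\R^N$ is a convex body and $\max_{x\in\mathcal C}|\mathbf n\cdot x|>C_N$ for every $\mathbf n\in\Z^N\setminus\{0\}$, then every translate of $\mathcal C$ meets $2\pi\Z^N$.
\item[(D)] \emph{Lebesgue's density theorem}, in its form for outer measure. Let $G\subset\R^N$. Suppose that for almost every $\ell\in G$ there are $c>0$ and arbitrarily small $r$ such that the ball of center $\ell$ and radius $r$ contains a measurable set of measure at least $cr^N$ disjoint from $G$. Then $G$ is null.
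\end{itemize}
The use of (D) to improve constants in Diophantine approximation goes back to Cassels \cite{Cas}. It is what gives the endpoint exponent here.

\subsection{Eigenfunctions with a prescribed flux}
For $v\in\ker\Lambda\setminus\{0\}$, let $J=\{j\mid v_j\ne0\}$. Since $\sum v_j=0$, we have $|J|\ge2$. Define $d(\ell)\in\R^N$ by
\[
d_j(\ell)=\frac1{\ell_jv_j}\quad(j\in J),\qquad d_j(\ell)=0\quad(j\notin J).
\]

\begin{lemma}\label{needle}
Fix $v$ as above. Let $\delta$ be small, $k\ge\delta^{-2}$ and $\tau\in[\delta,2\delta]$. Suppose that, modulo $2\pi$,
\begin{equation}\label{target}
|k\ell_j-\tau d_j(\ell)|\le\delta^2\quad(j\in J),\qquad|k\ell_j-\pi/2|\le1\quad(j\notin J).
\end{equation}
Then there is $n$ with $|k_n-k|\le1$ and $|Ry^n|\lesssim\delta$.
\end{lemma}

\begin{proof}
Consider the frequencies $k+\zeta\delta^2$ with $|\zeta|\le M$, where $M\ge1$ will be fixed and $M^2\delta\le1$. For $j\in J$, we have $\theta_j=\tau d_j+\zeta\delta^2\ell_j+O(\delta^2)$ modulo $2\pi$. So no pole is met, and both $Y_j$ and $z_j\cot\theta_j$ equal
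\[
\frac{v_j}\tau-\zeta\,\frac{\delta^2}{\tau^2}\,\ell_j^2v_j^2+O(1).
\]
For $j\notin J$, both are $O(1)$. These constants do not depend on $M$. As $\sum v_j=0$,
\[
F(k+\zeta\delta^2)=-\zeta\,\frac{\delta^2}{\tau^2}\sum_j\ell_j^2v_j^2+O(1).
\]
For a large fixed $M$, this function of $\zeta$ changes sign and therefore vanishes. At its zero, $Y=v/\tau+O(1)$. Since $Rv=0$, we get $|RY|\lesssim1$ and $|Y|\asymp1/\delta$. Now use \eqref{ratio}.
\end{proof}

\subsection{Proof of Proposition \ref{lower}: dependent columns}
Assume that there is $v\in\ker\Lambda\setminus\{0\}$ with $p=|J|\le\rho+1$. Work in a compact cube $I$ on which
\begin{equation}\label{nondeg}
v_i\ell_i^2\ne v_j\ell_j^2\qquad(i,j\in J,\ i\ne j).
\end{equation}
The interiors of countably many such cubes cover almost all of $(0,\infty)^N$. Fix $\eta\in(0,1)$ and an integer $L\ge1$. Let $\delta\to0$ through powers of $2$, and put
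\[
K=\eta\,\delta^{-(2\rho-1)}.
\]
Since $\rho\ge2$, we have $K\ge\delta^{-2}$ for small $\delta$. Implied constants below are independent of $\eta$ and $L$.

\step{1}{Reaching an enlarged target.}
Let $\mathcal C(\ell)$ be the set of points $\kappa\ell-\zeta d(\ell)+\xi$ with
\[
|\kappa|\le K/2,\qquad|\zeta|\le\delta/2,\qquad|\xi_j|\le L\delta^2\ \ (j\in J),\qquad|\xi_j|\le1/2\ \ (j\notin J).
\]
Call $\ell$ \emph{$(L,\delta)$-good} if $\mathcal C(\ell)$ satisfies the hypothesis of (F). For such $\ell$, translate $\mathcal C(\ell)$ by $\frac32K\ell-\frac32\delta d(\ell)-\frac\pi2\mathbf 1_{J^c}$. We obtain $k\in[K,2K]$ and $\tau\in[\delta,2\delta]$ such that, modulo $2\pi$,
\begin{equation}\label{coarse}
|k\ell_j-\tau d_j(\ell)|\le L\delta^2\quad(j\in J),\qquad|k\ell_j-\pi/2|\le1/2\quad(j\notin J).
\end{equation}

\step{2}{Most coefficients are good.}
If $\ell$ is not good, some $\mathbf n\in\Z^N\setminus\{0\}$ satisfies
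\begin{equation}\label{dual}
|\mathbf n\cdot\ell|\lesssim\frac1K,\qquad|\mathbf n\cdot d(\ell)|\lesssim\frac1\delta,\qquad|n_j|\lesssim\frac1{L\delta^2}\ \ (j\in J),\qquad|n_j|\lesssim1\ \ (j\notin J).
\end{equation}
By the last condition, the number of relevant vectors with $|\mathbf n|\le r$ is $O(r^p)=O(r^{\rho+1})$ for $r\ge1$.

For a fixed $\mathbf n$, the first condition defines a set of measure $O(1/(K|\mathbf n|))$. So the vectors with $|\mathbf n|\le1/\delta$ contribute $O(K^{-1}\delta^{-\rho})=O(\delta^{\rho-1}/\eta)$.

Suppose $|\mathbf n|>1/\delta$. The first condition forces two coordinates $n_i,n_j$ to have modulus $\gtrsim|\mathbf n|$. For small $\delta$, both indices lie in $J$. Freeze the other coordinates of $\ell$. The map
\[
(\ell_i,\ell_j)\longmapsto(\mathbf n\cdot\ell,\ \mathbf n\cdot d(\ell))
\]
has Jacobian
\[
n_in_j\Big(\frac1{v_i\ell_i^2}-\frac1{v_j\ell_j^2}\Big),
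\]
whose modulus is $\gtrsim|\mathbf n|^2$ by \eqref{nondeg}. The map is injective, because its second component is strictly monotone on each level segment of the first. Thus the first two conditions in \eqref{dual} define a set of measure $O(1/(K\delta|\mathbf n|^2))$. Summing over dyadic ranges of $|\mathbf n|\lesssim1/(L\delta^2)$, we get
\[
O\big((K\delta)^{-1}(L\delta^2)^{-(\rho-1)}\big)=O\big(\eta^{-1}L^{1-\rho}\big).
\]

By Fatou's lemma, the points that are $(L,\delta)$-good for only finitely many $\delta$ form a set of measure $O(\eta^{-1}L^{1-\rho})$. Let $L\to\infty$. For almost every $\ell\in I$, there is therefore an $L$ such that $\ell$ is $(L,\delta)$-good for arbitrarily small $\delta$.

\step{3}{Removing the factor $L$.}
Take such an $\ell$ in the interior of $I$, and take $k,\tau$ as in \eqref{coarse}. For $j\in J$, let $\Delta_j$ be the representative of $k\ell_j-\tau d_j(\ell)$ with $|\Delta_j|\le L\delta^2$. Put $\Delta_j=0$ for $j\notin J$. Consider the cube
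\[
D=\{\tilde\ell\mid|\tilde\ell-(\ell-\Delta/k)|_\infty\le\delta^2/(4K)\}.
\]
For $\tilde\ell\in D$, $j\in J$ and small $\delta$, we have, modulo $2\pi$,
\[
|k\tilde\ell_j-\tau d_j(\tilde\ell)|\le\delta^2/2+O(L\delta^3/K)\le\delta^2.
\]
The second condition in \eqref{target} also holds at $\tilde\ell$. By Lemma \ref{needle}, each $\tilde\ell\in D$ has an eigenfunction with
\[
k_n^{s_\rho}|Ry^n|\le CK^{s_\rho}\delta=C\eta^{s_\rho},
\]
where $C$ is independent of $L$ and $\eta$. Choose $\eta$ at the outset so that $C\eta^{s_\rho}<\gamma$. Then $D$ is disjoint from $G_\gamma$. It has side $\delta^2/(2K)$ and lies within distance $O(L\delta^2/K)$ of $\ell$. By (D), $G_\gamma\cap I$ is null. \qed

\subsection{Proof of Proposition \ref{lower}: independent columns}
Assume now that any $\rho+1$ columns of $\Lambda$ are independent. We show that $G_\gamma$ is null near an arbitrary point $\ell^*$. For phases $\xi\in\R^N$ with all $\sin\xi_j\ne0$, define
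\[
Y_j^0(\xi,\ell)=\frac1{\ell_j\sin\xi_j},\qquad F^0(\xi,\ell)=\sum_j\frac{\cot\xi_j}{\ell_j}.
\]
At a fixed distance from the poles,
\begin{equation}\label{limit}
Y(k)=Y^0(k\ell,\ell)+O(1/k),\qquad F(k)=F^0(k\ell,\ell)+O(1/k).
\end{equation}

\step{1}{An unobserved configuration of phases.}
Every set of $\rho+2$ indices is the support of a vector in $\ker\Lambda$. Since $N\ge\rho+2$, the kernel lies in no coordinate hyperplane, so it contains a vector $v$ with no zero coordinate. Since $\Lambda$ is onto, there is also $\tilde v$ with $R\tilde v=0$ and $\sum\tilde v_j=1$.

For small nonzero phases and $\ell=\ell^*$, use $Y_j=Y_j^0$ as local coordinates. In these coordinates,
\[
F^0=\sum_jY_j\big(1-(\ell_j^*Y_j)^{-2}\big)^{1/2}.
\]
On the segment $Y=Mv+\zeta\tilde v$, $|\zeta|\le1$, we have $RY=0$ and $F^0=\zeta+O(1/M)$. The differential of $(RY,F^0)$ there is $\Lambda+O(M^{-2})$. Fixing a large $M$, we obtain $\xi^*$ such that $(RY^0,F^0)$ vanishes at $(\xi^*,\ell^*)$ and has rank $\rho+1$ in $\xi$ at that point.

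\step{2}{A target of codimension $\rho$.}
We have
\begin{equation}\label{transv}
\ell\cdot\nabla_\xi F^0=-\sum_j(\sin\xi_j)^{-2}\le-N.
\end{equation}
So near $(\xi^*,\ell^*)$ there is a smooth function $\zeta(\xi,\ell)$, vanishing at that point, with $F^0(\xi+\zeta(\xi,\ell)\ell,\ell)=0$. Set
\[
\Phi(\xi,\ell)=RY^0(\xi+\zeta(\xi,\ell)\ell,\ell).
\]
On $\{F^0=0\}$ this map coincides with $RY^0$. By Step 1, it has rank $\rho$ in $\xi$.

Reorder the coordinates and split vectors as $\xi=(\xi',\xi'')\in\R^\rho\times\R^{N-\rho}$. The implicit function theorem gives a small cube $U$ around $(\xi^*)''$, an open neighborhood $V$ of $\ell^*$, and a smooth map $g$ such that
\[
\Phi\big((g(\xi'',\ell),\xi''),\ell\big)=0\qquad(\xi''\in U,\ \ell\in V).
\]
We shrink $U$ and $V$ so that the bounds below are uniform.

Let $\delta$ be small, $k\ge1/\delta$, and $\ell,\ell^0\in V$ with $|\ell-\ell^0|_\infty\le\delta$. Suppose that a representative $\xi$ of $k\ell$ modulo $2\pi$ satisfies
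\begin{equation}\label{target2}
\xi''\in U,\qquad|\xi'-g(\xi'',\ell^0)|_\infty\le\pi\delta.
\end{equation}
Then $\Phi(\xi,\ell)=O(\delta)$. By \eqref{limit} and \eqref{transv}, $F$ has a zero within $O(\delta)$ of $k+\zeta(\xi,\ell)$. At this zero, $RY=O(\delta)$ and $|Y|\gtrsim1$. Thus
\begin{equation}\label{hit}
|k_n-k|\le1\quad\text{and}\quad|Ry^n|\lesssim\delta\qquad\text{for some }n.
\end{equation}

\step{3}{A second moment estimate.}
Fix $\ell^0\in V$ and $\eta\in(0,1)$. For small $\delta$, write $\ell=\ell^0+\delta x$ with $x\in[0,1)^N$, and put $Q=\lceil\eta\delta^{-\rho}\rceil$. For each integer $q\in(Q,2Q]$, take $k=2\pi q/\delta$, so that
\[
k\ell=k\ell^0+2\pi qx.
\]
Let $E_q$ be the set of $x$ for which \eqref{target2} holds. Since $qx$ is uniformly distributed modulo $1$,
\[
|E_q|=c_1\delta^\rho,\qquad c_1=(2\pi)^{\rho-N}|U|.
\]

We use the usual overlap estimate of metric Diophantine approximation. For arcs $S,\tilde S\subset\R/\Z$ of length $\delta$,
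\[
|\{x\in[0,1)\mid qx\in S,\ \tilde qx\in\tilde S\}|\le\delta\Big(\delta+\frac{\gcd(q,\tilde q)}q\Big).
\]
Indeed, given $qx$ modulo $1$, the value $\tilde qx$ is uniformly distributed on a progression of spacing $\gcd(q,\tilde q)/q$.

Freeze $x''$ and apply this to each of the $\rho$ coordinates of $x'$. At most $(2Q/r)^2$ pairs $(q,\tilde q)$ have greatest common divisor $r$. Hence
\[
\sum_{q,\tilde q}|E_q\cap E_{\tilde q}|\lesssim Q^2\delta^{2\rho}+\delta^\rho\sum_{r\le2Q}\Big(\frac rQ\Big)^{\rho-2}\lesssim Q\delta^\rho,
\]
because $\rho\ge2$ and $Q\delta^\rho\le2$. By the Cauchy--Schwarz inequality,
\[
\Big|\bigcup_qE_q\Big|\ge\frac{\big(\sum_q|E_q|\big)^2}{\sum_{q,\tilde q}|E_q\cap E_{\tilde q}|}\gtrsim Q\delta^\rho\ge\eta.
\]

For $x$ in this union and small $\delta$, the frequency in \eqref{hit} satisfies $1\le k_n\lesssim\eta\delta^{-\rho-1}$. Since $s_\rho\le1/(\rho+1)$,
\[
k_n^{s_\rho}|Ry^n|\le C\eta^{1/(\rho+1)},
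\]
with $C$ independent of $\eta$. Choose $\eta$ so that the right side is less than $\gamma$. Then a fixed proportion of every small cube $\ell^0+\delta[0,1)^N$ lies outside $G_\gamma$. By (D), $G_\gamma\cap V$ is null. This proves Proposition \ref{lower}, and with it Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th3}}
We first choose a set of full measure that does not involve $B$. Let $J$ be a set of $p\ge2$ indices, let $0<\beta<1/(p-1)$ be rational, and let $K$ be a power of $2$. Apply (F) to
\[
\{\kappa\ell+\xi\mid|\kappa|\le K/2,\ \ |\xi_j|\le K^{-\beta}\ (j\in J),\ \ |\xi_j|\le1\ (j\notin J)\}.
\]
If its hypothesis fails, then $|\mathbf n\cdot\ell|\lesssim1/K$ for some $\mathbf n\ne0$ with $|n_j|\lesssim K^\beta$ on $J$ and $|n_j|\lesssim1$ elsewhere. In a compact cube, these $\ell$ have measure
\[
\lesssim\sum_{\mathbf n}\frac1{K|\mathbf n|}\lesssim K^{\beta(p-1)-1},
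\]
which is summable over $K$. So almost every $\ell$ has the following property for all such $J$ and $\beta$. For all large $K$ and every $\psi\in\R^N$, some $k\in[K,2K]$ satisfies, modulo $2\pi$,
\begin{equation}\label{unif}
|k\ell_j-\psi_j|\le K^{-\beta}\quad(j\in J),\qquad|k\ell_j-\psi_j|\le1\quad(j\notin J).
\end{equation}
Fix such an $\ell$, and let $B$ be arbitrary.

(i) Take $\rho=2m$. There is $v\in\ker\Lambda\setminus\{0\}$ whose support $J$ has at most $\rho+2$ elements. For a positive rational $\beta<1/(\rho+1)$, put $\delta=\tau=K^{-\beta/2}$. By \eqref{unif}, we can satisfy \eqref{target}. Lemma \ref{needle} gives infinitely many $n$ with $|b_n|\lesssim k_n^{-\beta/2}$. Hence Lemma \ref{moment}(i) applies for every $s<1/(2\rho+2)=1/(4m+2)$.

(ii) Suppose that the first two rows vanish. Use \eqref{unif} with $J=\{1,2\}$, $\beta<1$ and $\psi=(0,0,\pi/2,\dots,\pi/2)$. Both $\Sigma_1$ and $\Sigma_2$ then contain a point whose square root is $k+O(K^{-\beta})$. By \eqref{inter}, some $k_n$ equals $k+O(K^{-\beta})$. For this eigenfunction, \eqref{rel} gives
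\[
|w|\lesssim|\sin\theta_1|\lesssim K^{-\beta},\qquad|y_j^n|\lesssim|w|\quad(j\ge3).
\]
Thus $|b_n|\lesssim k_n^{-\beta}$ infinitely often, and Lemma \ref{moment}(i) applies for every $s<1$. \qed

\section{Final comments and open problems}\label{sec4}

Take $N\ge3$ and $B=(0,\dots,0,1)^{\mathsf T}$, the direct analogue of the control in \cite{BCMT}. Its loss is exactly one derivative for almost every $\nu$. This follows from Theorem \ref{th3}(ii), Proposition \ref{upper} with $\rho=1$, and Lemmas \ref{moment} and \ref{gap}. For exceptional coefficients there may be no loss at all. A related phenomenon on a symmetric star with four edges is described in \cite[Theorem 1.11]{ADJL}.

\begin{proposition}\label{exc}
Let $N\ge2$ and $B=(0,\dots,0,1)^{\mathsf T}$. Suppose that
\[
\ell_N\in\Z\ell_i+\Z\ell_j\quad\text{and}\quad\operatorname{dist}(\Sigma_i,\Sigma_j)>0\qquad\text{whenever }i<j<N.
\]
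Then \eqref{sys} is exactly controllable in $\cH'$ in every time $T>0$.
\end{proposition}

\begin{proof}
An eigenfunction with $y_N=0$ has $\varphi_N=0$ and $w=0$. Its eigenvalue would lie in $\Sigma_i\cap\Sigma_j$ for some $i<j<N$. So there is no such eigenfunction, and the spectrum is simple. Any three indices include two that are smaller than $N$. Lemma \ref{gap}(i) therefore gives a uniform gap.

Suppose that $y_N^n\to0$ along a subsequence. Then $w\to0$. By \eqref{flux}, two coordinates $y_i^n,y_j^n$ with $i<j<N$ have modulus $\gtrsim1$. By \eqref{rel},
\[
r:=|\sin\theta_i|+|\sin\theta_j|\lesssim|w|.
\]
The separation of $\Sigma_i$ and $\Sigma_j$ gives $r\gtrsim1/k_n$. The integer relation gives $|\sin\theta_N|\lesssim r+1/k_n\lesssim r$. Hence $r\lesssim|w|\lesssim|y_N^n|\,r$, a contradiction. Apply Lemma \ref{moment}(ii) with $s=0$.
\end{proof}

The hypothesis holds for every $N$ if the $\nu_j$ are equal and the $a_j$ are distinct numbers in $[0,\pi^2\nu_1]$. For $N=2$ it is empty, so the restriction $\nu_1>3\nu_2$ in \cite{BCMT} is not needed for controllability.

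Two questions remain open. First, when $N\ge2m+2$ and $B$ may depend on $\nu$, our results place the best loss between $1/(4m+2)$ and $1/(4m-1)$ for almost every $\nu$. We do not know whether such tuning gives any gain. Second, one may ask for the optimal exponent on networks with several junctions, where the components no longer separate as in Step 3 of the proof of Proposition \ref{upper}.

\appendix

\section{Auxiliary results}\label{appA}

Multiplying \eqref{sys} by $\varphi^n$ and integrating by parts twice gives
\[
i\dot c_n=\lambda_nc_n-\sum_j\nu_j(\varphi_j^n)'(0)\,u_j(t,0)=\lambda_nc_n-k_n\,b_n\cdot h.
\]
The terms at $x=1$ cancel by the Kirchhoff conditions. The solution by transposition is therefore given by \eqref{coef}.

The sequence $(b_n)$ is bounded. By \eqref{inter}, $(\lambda_n)$ is a finite union of uniformly separated sequences. Ingham's direct inequality \cite{KL} then gives
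\[
\sum_n\Big|\int_{t_1}^{t_2}e^{i\lambda_nt}h(t)\,dt\Big|^2\le C_T\|h\|_{L^2(t_1,t_2)}^2,\qquad0\le t_1\le t_2\le T.
\]
So for $u^0\in\cH'$ and $h\in L^2(0,T;\C^m)$, formula \eqref{coef} defines a unique solution $u\in C([0,T];\cH')$, which depends continuously on $u^0$ and $h$.

\section{Key lemma}\label{appB}

\begin{lemma}\label{gap}
\begin{itemize}
\item[(i)] Fix $\ell$. If $n$ is large and $\lambda_{n+1}-\lambda_n\le1$, then at least three of the sets $\Sigma_j$ contain a point within $C(\lambda_{n+1}-\lambda_n)$ of $\lambda_n$.
\item[(ii)] For almost every $\ell$, we have $\inf_n(\lambda_{n+1}-\lambda_n)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $k=k_n$ and $\eta=k_{n+1}-k_n\le1/(2k)$. Evaluate $\theta_j$, $z_j$ and $\epsilon_j$ at $k$. Let $i$ minimize $|\sin\theta_i|$. Choose real $c,c'$ with $c^2+c'^2=1$ such that $\tilde y=cy^n+c'y^{n+1}$ has $\tilde y_i=0$.

The unit vector $c\varphi^n+c'\varphi^{n+1}$ has components $(\tilde y_j/z_j)\sin(\theta_jx)+O(\eta)$. Hence $|\tilde y|\asymp1$. Let $\tilde w$ be its value at the junction. The pair $(\tilde y,\tilde w)$ satisfies \eqref{rel} up to $O(\eta)$. The $i$th equation gives $\tilde w=O(\eta)$. Arguing as for \eqref{flux}, we get
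\[
\tilde y_j\sin\theta_j=O(\eta)\quad(1\le j\le N),\qquad\sum_j\epsilon_j\tilde y_j=O(\eta).
\]
By the second relation, there are distinct $j,l\ne i$ with $|\tilde y_j|,|\tilde y_l|\gtrsim1$. By the first relation and the choice of $i$, the numbers $\sin\theta_i$, $\sin\theta_j$ and $\sin\theta_l$ are all $O(\eta)$. Each of $\Sigma_i,\Sigma_j,\Sigma_l$ therefore has a point within $O(k\eta)=O(\lambda_{n+1}-\lambda_n)$ of $\lambda_n$.

(ii) Suppose that $\lambda_{n+1}-\lambda_n\le1$ infinitely often. By (i), there are distinct $i,j,l$ such that $k_n\ell_i$, $k_n\ell_j$ and $k_n\ell_l$ are within $O(1/k_n)$ of $\pi\Z$ infinitely often. Let $q$ be the integer nearest to $k_n\ell_i/\pi$. Then $q\ell_j/\ell_i$ and $q\ell_l/\ell_i$ are both within $O(1/q)$ of integers. Since $\sum q^{-2}<\infty$, the Borel--Cantelli lemma shows that this happens infinitely often only for a null set of $\ell$. For almost every $\ell$, the finitely many remaining gaps are positive by \eqref{wnz}.
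\end{proof}

\end{document}
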